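# AN EXPONENTIAL LOWER BOUND AND LOCAL RATES FOR AN SSLE-TYPE MINIMAX ALGORITHM WITH DETERMINANT-TESTED WORKING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SSLE-type minimax algorithm of Jian, Ma and Zhang chooses its working set by a threshold that depends on a Gram determinant and on the previous optimality measure. We ask what this threshold costs in iterations when the initial point is feasible. For every choice of the parameters we construct a projection problem in five variables with the following property. On $N$ independent copies of it, started at a suitable common point, the algorithm needs more than $(4/3)^N$ iterations to reduce the optimality gap by more than one percent. The Hessian is the identity, and the constraint matrix has unit rows and condition number at most 2. We prove a nearly matching upper bound, which becomes polynomial when the determinant is replaced by the least eigenvalue. We also show that, near a nondegenerate solution with an active constraint or a tie in the objective, the working set never settles on the active set. At a vertex, this failure is what makes the convergence linear.

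*Mathematics subject classification:* 90C30, 90C47, 90C60, 65K05.

*Key words:* Minimax problems, SSLE-type algorithm, Working set, Iteration complexity, Rate of convergence.

## 1. Introduction

Consider the constrained minimax problem

$$\min\ F(x):=\max_{i\in I}f_i(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n: f_i(x)\le 0,\ i\in J\},\tag{1.1}$$

where $I$ and $J$ are disjoint finite sets and the $f_i$ are smooth. Panier, Tits and Herskovits [2] computed feasible descent directions from sequential systems of linear equations (SSLE). Later methods, such as [3, 4], keep these systems small by using only a working set of nearly active functions.

The tolerance that defines "nearly active" is delicate. Without one, a feasible direction method may jam [5]. With a large one, the selected gradients may be dependent. A common compromise, see [6], is to halve the tolerance whenever it exceeds the Gram determinant of these gradients.

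Recently, Jian, Ma and Zhang [1] proposed an SSLE-type algorithm for (1.1) with the threshold

$$\delta_k=\min\{\varepsilon_k,\rho_{k-1}\}.\tag{1.2}$$

Here $\varepsilon_k$ is controlled by the determinant test, and $\rho_{k-1}$ is the previous optimality measure. They prove that $\inf_k\varepsilon_k>0$ and deduce global convergence, but give no rate. We ask: *how do the two terms in (1.2) affect the number of iterations?*

It is well known that a well-conditioned matrix can have an exponentially small determinant [7]. This alone does not suggest slow convergence, because backtracking approaches a blocking constraint geometrically and comes within $\varepsilon$ of it in $O(\log(1/\varepsilon))$ steps. We show that the cost can nevertheless be of order $1/\varepsilon$.

Exponential examples are known for the simplex method [8], Wolfe's minimum-norm-point method [9] and the Lawson–Hanson method [10]. They pass through exponentially many bases or active sets, whereas ours cycles among at most three working sets. On the local side, linear rates for some classical feasible direction methods are proved in [11]. Thresholds that decay more slowly than the distance to the solution are known to identify the active set [12]. Neither result covers (1.2).

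For feasible initial points and exact arithmetic, we obtain the following results.

- For all parameter values there is a family of strongly convex quadratic programs in $5N$ variables, with condition numbers at most 2, on which the algorithm makes almost no progress from a specified point for $(4/3)^N$ iterations (Theorem 3.1). To our knowledge, no such bound was known for an SSLE method.
- Under uniform smoothness and conditioning bounds, the iteration count is at most linear in $1/\inf_k\varepsilon_k$ (Theorem 3.2). On our family the base $4/3$ is nearly sharp, and an eigenvalue test gives a polynomial count.
- If the iterates converge to a nondegenerate solution with an active constraint or a tie, the working set is wrong infinitely often (Theorem 4.1).
- At a nondegenerate limit, if inactive functions eventually stay out of the working set, the gap either decreases linearly or has exact order $k^{-1/\xi}$, where $\xi$ is the scaling exponent of [1]. At a vertex it always decreases linearly.

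Section 2 recalls the algorithm. Section 3 proves the complexity bounds, Section 4 treats local convergence, and Section 5 concludes.

## 2. Description of Algorithm

For $x\in X$ define the slacks

$$s_i(x):=F(x)-f_i(x),\ i\in I;\qquad s_i(x):=-f_i(x),\ i\in J,$$

and write $s_i^k=s_i(x^k)$. The identity matrix is $E$, and the determinant of an empty matrix is 1.

From a feasible point, Algorithm 2.1 of [1] keeps all iterates feasible and takes the following form. We have only moved the factor $\rho_k^\xi$ from the direction into the step size.

**Algorithm 2.1. Parameters:** $\alpha,\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\varepsilon_0,\xi>0$.

*Data:* $x^0\in X$, $\delta_0=\varepsilon_0$, and symmetric matrices $H_k$.

**Step 1 (Working set).** Let $W_k=\{i\in I\cup J:s_i^k\le\delta_k\}$, with $\delta_k$ given by (1.2) for $k\ge1$. Let $l_k=\min\{i\in I:s_i^k=0\}$, $L_k=W_k\setminus\{l_k\}$ and $g^k=\nabla f_{l_k}(x^k)$. The matrix $A_k$ has columns $\nabla f_i(x^k)-g^k$ for $i\in L_k\cap I$, and $\nabla f_i(x^k)$ for $i\in L_k\cap J$. If

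$$\det(A_k^TA_k)\ge\varepsilon_k,\tag{2.1}$$

set $\bar F_k=0$ and $\varepsilon_{k+1}=\varepsilon_k$. Otherwise set $\bar F_k=\operatorname{diag}(s_i^k,\ i\in L_k)$ and $\varepsilon_{k+1}=\varepsilon_k/2$.

**Step 2 (Direction).** Solve

$$V_k\begin{pmatrix}d^{k0}\\ \lambda^k\end{pmatrix}=\begin{pmatrix}-g^k\\0\end{pmatrix},\qquad V_k:=\begin{pmatrix}H_k&A_k\\A_k^T&-\bar F_k\end{pmatrix},$$

and compute

$$\omega_k=\sum_{i\in L_k}\max\{-\lambda_i^k,\lambda_i^ks_i^k\},\qquad \bar\omega_k=\max\Big\{\sum_{i\in L_k\cap I}\lambda_i^k-1,\,0\Big\},$$

$$\rho_k=\frac{|(g^k)^Td^{k0}|+\omega_k+\bar\omega_k^2}{1+|\sum_{i\in L_k}\lambda_i^k|}.$$

Stop if $\rho_k=0$. For $i\in L_k$, let $\mu_i^k=s_i^k-\rho_k$ if $\lambda_i^k\ge0$, and $\mu_i^k=-1-\rho_k$ otherwise. If $i\in I$, add $\bar\omega_k$ to this value. Solve

$$V_k\begin{pmatrix}d^{k1}\\ \lambda^{k1}\end{pmatrix}=\begin{pmatrix}0\\ \mu^k\end{pmatrix},$$

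and set $d^k=(1-\sigma)d^{k0}+\sigma d^{k1}$.

**Step 3 (Line search).** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $\tau=t\rho_k^\xi$ satisfies

$$x^k+\tau d^k\in X,\qquad F(x^k+\tau d^k)\le F(x^k)-\alpha\sigma\tau\rho_k.\tag{2.2}$$

Set $\tau_k=t_k\rho_k^\xi$ and $x^{k+1}=x^k+\tau_kd^k$, increase $k$, and return to Step 1.

**Assumption 2.1.** (i) $F$ is bounded below on $X$. At every $x\in X$, the columns formed as in Step 1 from $\{i:s_i(x)=0\}$ are linearly independent.

(ii) There is $G\ge1$ such that every $\nabla f_i$ is $G$-Lipschitz, $\|\nabla f_i(x^k)\|\le G$, and $G^{-1}E\preceq H_k\preceq GE$ for all $k$.

Under this assumption $V_k$ is invertible [1, Lemma 2.1]. Part (i) below is contained in the proof of [1, Lemma 2.2].

**Lemma 2.1.** *Suppose that Assumption 2.1 holds and $\rho_k>0$.*

(i) *We have $(g^k)^Td^{k1}=-(\lambda^k)^T\mu^k$ and*

$$(g^k)^Td^k\le-(1-2\sigma)|(g^k)^Td^{k0}|-\sigma\rho_k-\sigma\bar\omega_k.\tag{2.3}$$

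(ii) *Let $\gamma_k=\min_{i\notin W_k}s_i^k$, with $\min\emptyset=\infty$. If $\bar F_k=0$, then $\tau_k\ge\min\{\rho_k^\xi,\beta\bar\tau_k\}$, where*

$$\bar\tau_k:=\min\Big\{1,\ \frac{2(1-\alpha)\sigma\rho_k}{G\|d^k\|^2},\ \frac{\gamma_k}{2G\|d^k\|}\Big\}.$$

*Proof.* We drop the index $k$.

(i) The identity follows from the symmetry of $V$. The first system gives $g^Td^0=-(d^0)^THd^0-\lambda^T\bar F\lambda\le0$. By the definitions of $\mu$ and $\rho$,

$$-\lambda^T\mu=\rho\sum_i\lambda_i-\omega-\bar\omega^2-\bar\omega\le|g^Td^0|-\rho-\bar\omega .$$

These relations give (2.3).

(ii) Now $A^Td=\sigma\mu$. With (2.3), this gives $\nabla f_i^Td\le\sigma(s_i-\rho)$ for $i\in W$, and $\sigma\rho\le G\|d\|$. Let $0<\tau\le\bar\tau$. Then

$$-s_i+\tau\nabla f_i^Td\le-\sigma\tau\rho\qquad\text{for all }i\in I\cup J.$$

For $i\in W$ this uses $\sigma\tau\le1$, and for $i\notin W$ it uses $s_i\ge2\tau G\|d\|$. The Taylor remainder of each $f_i$ is at most $\frac G2\tau^2\|d\|^2\le(1-\alpha)\sigma\tau\rho$. Hence (2.2) holds for all such $\tau$. □

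## 3. Complexity Analysis

Our example has two slacks that are never in the working set together. Whenever one enters, the next step pushes it out again. The difficulty is to show that these pushes do not amplify one another, so that the motion shrinks to the scale of the threshold. We first isolate this argument.

Fix $\Gamma\ge1/\beta$, an integer $r_0\ge1$ and $\Delta\in(0,1]$. Put

$$Q=(1+\Gamma)^2,\qquad \eta=\min\Big\{\frac1{20Q},\frac{1-\beta}4\Big\}.\tag{3.1}$$

Consider nonnegative pairs $(w_1^k,w_2^k)$ and positive nonincreasing thresholds $\delta_k$, for $0\le k\le K$, with $(w_1^0,w_2^0)=(0,2\varepsilon_0)$ and $\delta_0\le\varepsilon_0$.

An index $k$ has *type* $j\in\{1,2\}$ if $w_j^k$ alone is at most $\delta_k$, and type 0 if neither slack is. The *falling* slack is $w_2$ for type 1, and $w_1$ for types 0 and 2. A new *round* begins at every index of type 1. Rounds are numbered from 0.

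**Lemma 3.1.** *Suppose that every $k<K$ has a type, and that step $k$ decreases the falling slack by $a_kt_k$ and increases the other by $p_kt_k$. Here $a_k>0$, and $t_k$ is the largest integer power of $\beta$ that keeps the falling slack nonnegative. Suppose also that, for these steps:*

(a) *$0\le p_k\le\eta a_k/(1+\Gamma)$ for type 0, and $a_k/\beta\le p_k\le\Gamma a_k$ for types 1 and 2;*

(b) *$\delta_k\le\varepsilon_02^{-r}+\Delta$ in round $r$;*

(c) *there is an integer $q$ such that $1+\eta\le\beta^qp_k/a_i\le1+2\eta$ whenever $k$ has type 2, $i$ has type 1, and both lie in rounds numbered at least $r_0$.*

*Then $K$ has a type, and*

$$w_1^K,\,w_2^K\le B,\qquad\sum_{k<K}a_kt_k\le B(1+K\Delta),$$

*where $B$ depends only on $\beta,\Gamma,\varepsilon_0$ and $r_0$.*

*Proof.* **Step A. The form of a round.** By maximality, $a_kt_k/\beta$ exceeds the falling slack. For type $j\in\{1,2\}$, condition (a) therefore gives

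$$p_kt_k>w_{3-j}^k>\delta_k,\tag{3.2}$$

so $w_j^{k+1}>\delta_{k+1}$. A step of type 0 does not decrease $w_2$. Hence $K$ has a type. Moreover, a round consists of one step of type 1, then at most one step of type 2, then steps of type 0. Call it *long* if it has a step of type 2, and *short* otherwise.

**Step B. Bounds within a round.** Let $S_r$ and $\bar\delta_r<S_r$ be the values of $w_2$ and of the threshold at the start of round $r$. After the first step,

$$w_1\le(1+\Gamma)S_r,\qquad w_2<(1-\beta)S_r .$$

For the rest of the round $w_1$ only falls. By (a), a step of type 2 adds at most $\Gamma(1+\Gamma)S_r$ to $w_2$, and the steps of type 0 add at most $\eta S_r$ in total.

Thus both slacks, and the sum of $a_kt_k$ over the round, are at most $QS_r$. Put $\vartheta=1-\beta/2$. Since $\eta\le\beta/2$,

$$S_{r+1}\le QS_r\ \text{ always},\qquad S_{r+1}\le\vartheta S_r\ \text{ if round $r$ is short}.\tag{3.3}$$

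**Step C. The round after a long round.** Let round $r-1\ge r_0$ be long, and let round $r$ be completed. We claim that

$$S_r\le2\bar\delta_{r-1}/\eta\qquad\text{or}\qquad S_{r+1}\le5\eta S_r.\tag{3.4}$$

Let $k$ be the index of type 2 in round $r-1$, let $i$ be the first index of round $r$, and put $T=a_i\beta^{-q}t_k$. By (c),

$$(1+\eta)T\le p_kt_k\le(1+2\eta)T.$$

By (3.2), $w_1<p_kt_k$ after step $k$. So the remaining steps of round $r-1$ add at most $\frac\eta2p_kt_k\le\eta T$ to $w_2$. Since $w_2^k\le\bar\delta_{r-1}$,

$$(1+\eta)T\le S_r\le(1+3\eta)T+\bar\delta_{r-1}.$$

If $\eta T\le\bar\delta_{r-1}$, the first inequality in (3.4) follows.

Otherwise $T\le S_r<(1+4\eta)T<T/\beta$, so $t_i=\beta^{-q}t_k$. Step $i$ then leaves $w_2\in[\eta T,4\eta T]$, which is above the threshold. Hence round $r$ is short, and $S_{r+1}\le4\eta T+\eta S_r\le5\eta S_r$.

**Step D. Summation.** Put $U_r=S_r/(2Q)$ if $r>r_0$ and round $r-1$ is long. Put $U_r=S_r$ otherwise. For $r\ge r_0$, (3.3) gives $U_{r+1}\le\vartheta S_r$. When $U_r\ne S_r$ we also have (3.4), and $10Q\eta\le\frac12\le\vartheta$. In all cases,

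$$U_{r+1}\le\max\{\vartheta U_r,\ 2\bar\delta_{r-1}/\eta\}.$$

For $r\le r_0$ we have $S_r\le2\varepsilon_0Q^{r_0}$. Induction and (b) now give $S_r\le C(\vartheta^r+\Delta)$, with $C$ depending only on $\beta,\Gamma,\varepsilon_0,r_0$. The first $K$ steps meet at most $K$ rounds, so Step B completes the proof. □

We next describe the problem. Let $0<\chi\le\beta/4$, and let $b_1,b_2\in\mathbb R^2$ be unit vectors with $b_1^Tb_2=-\chi$. Put $\nu_1=1/2$ and $\nu_2=1/\sqrt2$. For $M>0$ and $0<\zeta<\chi$, define $c\in\mathbb R^2$ by

$$b_1^Tc=-M,\qquad b_2^Tc=\zeta M.$$

One *block* is the following problem in $(u,v,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$:

$$\min\ \tfrac12\big(\|u-c\|^2+\|v\|^2+y^2\big)\quad\text{s.t.}\quad-\nu_jb_j^Tu\pm\sqrt{1-\nu_j^2}\;v_j\le0,\quad j=1,2.\tag{3.5}$$

Problem $(P_N)$ consists of $N$ blocks in separate variables, with their objectives added. It has the form (1.1) with $|I|=1$, $n=5N$ and $|J|=4N$.

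All constraint gradients are unit vectors. Taking the normalized sum and difference within each pair shows that the Gram matrix of a block is orthogonally similar to

$$\operatorname{diag}(2-2\nu_1^2,\ 2-2\nu_2^2)\ \oplus\ 2\begin{pmatrix}\nu_1^2&-\chi\nu_1\nu_2\\-\chi\nu_1\nu_2&\nu_2^2\end{pmatrix}.$$

Its eigenvalues lie in $[3/8,3/2]$, so the constraint matrix of $(P_N)$ has condition number at most 2. Its determinant is $\frac34(1-\chi^2)$. The first pair alone has Gram determinant $3/4$, and the second pair has Gram determinant 1.

Since

$$-c=\frac{M}{1-\chi^2}\big((1-\chi\zeta)b_1+(\chi-\zeta)b_2\big),$$

the solution is $x^*=0$, and all its multipliers are positive. We take $H_k=E$. This is the exact Hessian of the Lagrangian, and the damped BFGS update used in [1] leaves it unchanged. All convergence assumptions of [1] hold.

**Theorem 3.1.** *For all parameters $\alpha,\beta,\sigma,\varepsilon_0,\xi$ and every $\chi\in(0,\beta/4]$, there are $M$, $\zeta$ and a feasible point $z^0$ of (3.5) with the following property. For every $N\ge1$, Algorithm 2.1 applied to $(P_N)$ with $H_k=E$ and $x^0=(z^0,\dots,z^0)$ satisfies*

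$$\rho_k\ge1,\qquad F(x^k)-F(x^*)\ge0.99\,\big(F(x^0)-F(x^*)\big)\qquad\text{for all }k\le(4/3)^N.$$

*Proof.* **Step A. Constants.** Let $\Delta=(3/4)^N$ and $\Gamma=2/\chi$, and define $\eta$ by (3.1). Choose $r_0\ge1$ with

$$(1+2\varepsilon_02^{-r_0})^\xi\le1+\eta/4,\tag{3.6}$$

and let $B$ be given by Lemma 3.1. Choose $0<\zeta\le\eta/(2+2\Gamma)$ and an integer $q$ such that

$$\beta^q\,\frac{\nu_1}{\chi\nu_2}\Big(\frac{\nu_2}{\nu_1\zeta}\Big)^{1+\xi}=1+\frac32\eta.\tag{3.7}$$

This is possible because the solution $\zeta$ of (3.7) tends to zero as $q\to-\infty$.

The number $M$ is chosen last. Below, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$. They are uniform in $N$ and in the point considered.

Let $\mathcal R$ be the set of points whose blocks all equal one vector $(u,0,y)$ with

$$w_j:=\nu_jb_j^Tu\in[0,B]\ \ (j=1,2),\qquad(1-8B/M)M^2\le y\le M^2.$$

At such a point $w_j$ is the slack of both constraints of pair $j$, in every block. Define $z^0$ by $w_1=0$, $w_2=2\varepsilon_0$, $v=0$ and $y=M^2$. On $\mathcal R$, the numbers $h_j:=b_j^T(u-c)$ satisfy

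$$h_1=M+O(1),\qquad h_2=-\zeta M+O(1).$$

**Step B. The direction.** Let $x^k\in\mathcal R$ have a type. We write $d_u,d_v,d_y$ for the components of a direction in one block. Let $a_k$ and $p_k$ be the rates, per unit of $t$, at which the falling slack decreases and the other slack increases.

For type 0 we have $L_k=\emptyset$, $d^k=-(1-\sigma)g^k$ and $\rho_k=\|g^k\|^2\ge y^2$. Hence

$$a_k=(1-\sigma)\rho_k^\xi\nu_1h_1,\qquad p_k/a_k=(1+o(1))\,\zeta\nu_2/\nu_1.\tag{3.8}$$

For type $j\in\{1,2\}$, the set $L_k$ consists of pair $j$ of every block, and $\bar F_k=\phi E$ with $\phi\in\{0,w_j\}$. Put $\kappa=1+\phi/(2\nu_j^2)$, so that $1\le\kappa\le1+2\phi\le1+2\varepsilon_0$.

Substitution shows that the two systems have the following solutions, which are unique because $V_k$ is invertible. All entries of $\lambda^k$ equal $h_j/(2\nu_j\kappa)$, all entries of $\mu^k$ equal one number $\mu=-\rho_k+O(1)$, and

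$$d_u^{k0}=c-u+\frac{h_j}{\kappa}b_j,\qquad d_y^{k0}=-y,\qquad d_u^{k1}=-\frac{\mu}{\nu_j\kappa}b_j .$$

The remaining components of $d^{k0}$ and $d^{k1}$ vanish. Thus $|(g^k)^Td^{k0}|=N(y^2+O(M^2))$, $\omega_k=N\,O(M)$ and $|\sum_i\lambda_i^k|=N|h_j|/(\nu_j\kappa)$. It follows that

$$\rho_k=(1+o(1))\frac{\nu_j\kappa M^4}{|h_j|},\qquad d_u^k=\frac{\sigma\rho_k}{\nu_j\kappa}\,(b_j+o(1)).$$

In particular, $\rho_k$ has order $M^3$, and

$$p_k=(1+o(1))\,\sigma\kappa^\xi\Big(\frac{\nu_jM^4}{|h_j|}\Big)^{1+\xi},\qquad a_k=(1+o(1))\,\frac{\chi\nu_{3-j}}{\nu_j}\,p_k.\tag{3.9}$$

For large $M$, (3.8) and (3.9) give condition (a) of Lemma 3.1. For all three types we also have

$$\rho_k\ge\max\{1,\varepsilon_0\},\qquad a_k\ge\rho_k^\xi M/4,\qquad d_v^k=0,\qquad d_y^k=-(1-\sigma)y.\tag{3.10}$$

**Step C. The line search.** By (3.10), $a_k>B$ for large $M$, so $t=1$ is infeasible. Any feasible $t$ satisfies $a_kt\le B$. Since $\rho_k^\xi\|d_u^k\|=O(a_k)$, the corresponding $\tau$ satisfies $\tau=O(1/M)$ and $\tau\|d_u^k\|=O(1)$. Also $\|d_u^k\|=O(M^3)$. Therefore

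$$\tau\|d^k\|^2=N\,O(M^3),\qquad\text{while}\qquad|(g^k)^Td^{k0}|=(1+o(1))NM^4 .$$

We have $F(x^k+\tau d^k)-F(x^k)=\tau(g^k)^Td^k+\frac12\tau^2\|d^k\|^2$. By (2.3), every feasible $t$ therefore satisfies the descent condition in (2.2) when $M$ is large. Hence $t_k$ is the step prescribed in Lemma 3.1.

**Step D. Induction.** The point $x^0$ lies in $\mathcal R$ and has type 1. Let $1\le K\le1/\Delta$, and suppose that $x^k$ lies in $\mathcal R$ and has a type for all $k<K$. By (3.10), $\delta_k=\varepsilon_k$ for $k\le K$.

At every index of type 1 the Gram determinant is $\Delta$, so $\varepsilon_k$ is halved unless $\varepsilon_k\le\Delta$. In round $r$, therefore,

$$\varepsilon_k\le\Delta\qquad\text{or}\qquad\varepsilon_k\le\varepsilon_02^{-r}.$$

This gives condition (b).

If $\phi\ne0$, then (2.1) fails, so $\varepsilon_k>\Delta$ and $\phi\le\varepsilon_k\le\varepsilon_02^{-r}$. By (3.6), $1\le\kappa^\xi\le1+\eta/4$ from round $r_0$ on. Since

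$$1+\eta<\frac{1+\frac32\eta}{1+\frac14\eta},\qquad\Big(1+\frac32\eta\Big)\Big(1+\frac14\eta\Big)<1+2\eta,$$

relations (3.7) and (3.9) give condition (c) for large $M$.

Lemma 3.1 now shows that $K$ has a type and that $w_1^K,w_2^K\le B$. With (3.10), it also gives

$$\sum_{k<K}\tau_k\le\frac4M\sum_{k<K}a_kt_k\le\frac{8B}M .$$

Since $y^{k+1}=(1-(1-\sigma)\tau_k)y^k$, we obtain $x^K\in\mathcal R$. This completes the induction.

On $\mathcal R$ we have $F-F(x^*)=\frac12NM^4(1+o(1))$. Together with (3.10), this proves the theorem for a sufficiently large $M$ independent of $N$. □

**Remark 3.1.** Restarting the test does not remove the lower bound. Suppose that each iteration starts from $\varepsilon_0$ and halves the tolerance, recomputing the working set, until (2.1) holds. Take $\nu_2=1/2$ in (3.5). The eigenvalue bounds are unchanged, and both pairs now have Gram determinant $3/4$. Let $\varepsilon^*$ be the largest number $\varepsilon_02^{-j}$, $j\ge0$, that is at most $\Delta$. At a point of $\mathcal R$ with $\max\{w_1,w_2\}>\varepsilon^*$, the restarted rule returns the working set of the fixed threshold $\varepsilon^*$. The same proof then applies with $\delta_k=\varepsilon^*$ and $\phi=0$.

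We turn to the upper bound. By the *eigenvalue variant* we mean Algorithm 2.1 with $\det(A_k^TA_k)$ replaced by the least eigenvalue of $A_k^TA_k$, taken to be 1 if $L_k=\emptyset$.

**Theorem 3.2.** *Consider Algorithm 2.1 or its eigenvalue variant under Assumption 2.1. Suppose that $\underline\varepsilon:=\inf_k\varepsilon_k>0$, and that $A_k^TA_k\succeq\varsigma E$ for some $\varsigma>0$ whenever the test is passed. Then, for $\bar\rho\in(0,1]$, the first index $K$ with $\rho_K\le\bar\rho$ satisfies*

$$K\le\log_2\frac{\varepsilon_0}{\underline\varepsilon}+P\,\frac{F(x^0)-\inf_XF}{\bar\rho\,\min\{\underline\varepsilon,\bar\rho,\bar\rho^{\,\xi}\}}.$$

*Here $P$ is a polynomial in $n$, $G$ and $1/\varsigma$ that depends only on the parameters.*

*Proof.* The test fails at most $\log_2(\varepsilon_0/\underline\varepsilon)$ times. At any other iteration, $\bar F_k=0$ and $|L_k|\le n$. The first system gives

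$$\|d^{k0}\|\le G^2,\qquad\|\lambda^k\|\le(G+G^3)/\sqrt\varsigma .$$

The vector $d^{k1}$ minimizes $d^TH_kd$ subject to $A_k^Td=\mu^k$, so $\|d^{k1}\|\le G\|\mu^k\|/\sqrt\varsigma$. Since $s_i^k\le\varepsilon_0$ on $W_k$, the quantities $\rho_k$, $\|\mu^k\|$ and $\|d^k\|$ are polynomially bounded.

For $k<K$ we have $\rho_k>\bar\rho$ and $\gamma_k>\delta_k\ge\min\{\underline\varepsilon,\bar\rho\}$. By Lemma 2.1(ii) and (2.2), each such iteration that passes the test decreases $F$ by at least $\bar\rho\min\{\underline\varepsilon,\bar\rho,\bar\rho^{\,\xi}\}/P$. Summation gives the bound. □

**Corollary 3.1.** *In the setting of Theorem 3.1, let $K$ be the first index with $\rho_K\le\bar\rho$, where $0<\bar\rho<1$. Then*

$$\Big(\frac43\Big)^N<K\le\operatorname{poly}(N,1/\bar\rho)\,\Big(\frac4{3(1-\chi^2)}\Big)^N .$$

*For the eigenvalue variant, $K\le\operatorname{poly}(N,1/\bar\rho)$. The polynomials depend only on the parameters and the block data, including $z^0$.*

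*Proof.* The lower bound is Theorem 3.1. Since $F$ decreases, we can take $G=O(\sqrt N)$ and $\varsigma=3/8$ in Theorem 3.2, and the initial gap is $O(N)$.

Adding a unit vector does not increase a Gram determinant. So every determinant in (2.1) is at least $D:=(\frac34(1-\chi^2))^N$, and $\underline\varepsilon\ge\min\{\varepsilon_0,D/2\}$. For the eigenvalue variant, $\underline\varepsilon\ge\min\{\varepsilon_0,3/16\}$. □

Since $\chi$ can be arbitrarily small, the dependence on $1/\underline\varepsilon$ in Theorem 3.2 cannot be lowered to a smaller power.

## 4. Local Convergence Analysis

We now study the second term of (1.2), for general problems (1.1).

**Assumption 4.1.** The $f_i$ are twice continuously differentiable, and Algorithm 2.1 generates an infinite sequence converging to a point $x^*$. With $W_*=\{i:s_i(x^*)=0\}$, this point is *nondegenerate* in the following sense.

(i) There are $\lambda_i^*>0$, $i\in W_*$, with $\sum_{i\in W_*\cap I}\lambda_i^*=1$, such that $\mathcal L:=\sum_{i\in W_*}\lambda_i^*f_i$ satisfies $\nabla\mathcal L(x^*)=0$.

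(ii) $H_*:=\nabla^2\mathcal L(x^*)$ is positive definite on $\mathcal T:=\ker A_*^T$, where $A_*$ is formed from $W_*$ at $x^*$ as in Step 1.

We call $x^*$ a *vertex* if $|W_*|=n+1$. Some statements also need the condition

$$W_k\subseteq W_*\quad\text{for all large }k.\tag{4.1}$$

It holds if some $\varepsilon_k$ is smaller than every positive slack at $x^*$.

It also holds at every vertex. Indeed, suppose that a late working set contains an inactive index. Then $\varepsilon_k$ exceeds a fixed positive number and $W_k\supsetneq W_*$. So $A_k$ has more than $n$ columns and $\varepsilon_k$ is halved. This can happen only finitely often.

Under (4.1) the determinants are eventually bounded away from zero. Hence $\varepsilon_k$ is eventually constant and $\bar F_k=0$. Call iteration $k$ *full* if $W_k=W_*$, and *deficient* if $W_k\subsetneq W_*$. Put

$$e_k=F(x^k)-F(x^*)>0,\qquad R_k=\|x^k-x^*\|,\qquad\bar s_k=\max_{i\in W_*}s_i^k .$$

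In this section $c$ and $C$ denote positive constants independent of $k$, and $\asymp$ means equality up to such constants.

**Lemma 4.1.** *Suppose that Assumptions 2.1 and 4.1 and condition (4.1) hold. Then the following are true for all large $k$.*

(i) *$e_k\asymp\bar s_k+R_k^2$.*

(ii) *If $k$ is full, then $t_k=1$, $\rho_k\asymp e_k$, $e_k-e_{k+1}\asymp e_k^{1+\xi}$ and $\|x^{k+1}-x^k\|\le Ce_k^\xi R_k$. Moreover,*

$$s_i^{k+1}\ge s_i^k+\sigma\rho_k^\xi(\rho_k-s_i^k)-C\rho_k^{1+2\xi},\qquad i\in L_k.\tag{4.2}$$

(iii) *If $k$ is deficient, then $\rho_k\ge c$, $e_{k+1}\le(1-c)e_k$, $\|x^{k+1}-x^k\|\le Ce_k$, and $k+1$ is full.*

(iv) *For some constant $\theta>0$, if $k$ is full and $R_k^2\le\theta e_k$, then $k+1$ is deficient.*

*Proof.* (i) Let $z=x^k-x^*$. Expanding the active constraints and the differences of the active objective functions gives

$$\operatorname{dist}(z,\mathcal T)=O(\bar s_k+R_k^2),\qquad\text{and hence}\qquad z^TH_*z\ge cR_k^2-CR_k\bar s_k.\tag{4.3}$$

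Since $F-\mathcal L=\sum_{i\in W_*}\lambda_i^*s_i$, we have

$$e_k=\sum_{i\in W_*}\lambda_i^*s_i^k+\tfrac12z^TH_*z+o(R_k^2).$$

This proves (i).

(ii) The first system can be written as

$$H_kd^{k0}+A_k(\lambda^k-\lambda^*_{L_k})=-\nabla\mathcal L(x^k)=-H_*z+o(R_k),\qquad A_k^Td^{k0}=0 .$$

Hence $d^{k0}$ and $\lambda^k-\lambda^*_{L_k}$ are $O(R_k)$. In particular, $\lambda^k>0$ and $\bar\omega_k=0$.

Multiply the first equation by $z^T$, and use (4.3) and $A_k^Tz=O(\bar s_k+R_k^2)$. This gives $R_k\le C(\|d^{k0}\|+\bar s_k)$. Therefore

$$\rho_k=\frac{(d^{k0})^TH_kd^{k0}+\sum_i\lambda_i^ks_i^k}{1+\sum_i\lambda_i^k}\asymp\bar s_k+R_k^2\asymp e_k.\tag{4.4}$$

Now $\mu_i^k=s_i^k-\rho_k=O(e_k)$ and $e_k=O(R_k)$. So $\|d^k\|=O(R_k)$ and $\|d^k\|^2=O(\rho_k)$. Also $\gamma_k\ge c$. Thus $\bar\tau_k\ge c$, and Lemma 2.1(ii) gives $t_k=1$ because $\rho_k^\xi\to0$.

The bound on $\|x^{k+1}-x^k\|$ follows, and (2.2) gives $e_k-e_{k+1}\ge ce_k^{1+\xi}$. For the reverse inequality, expand $f_{l_k}(x^{k+1})\le F(x^{k+1})$ at $x^k$ and use

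$$|(g^k)^Td^k|\le|(g^k)^Td^{k0}|+|(\lambda^k)^T\mu^k|=O(e_k).$$

Finally, $A_k^Td^k=\sigma\mu^k$ and Taylor's formula give (4.2). For $i\in I$ we use $s_i\ge f_{l_k}-f_i$ here.

(iii) The vectors $\lambda^k$ and $d^k$ are bounded. Suppose that $\rho_k\to0$ along deficient iterations with fixed $W_k$ and $l_k$. Then $d^{k0}\to0$ along them. In the limit, the first system gives multipliers at $x^*$ supported on a proper subset of $W_*$. This contradicts linear independence and $\lambda^*>0$. Hence $\rho_k\ge c$, so $\delta_{k+1}\ge c$ and $k+1$ is full.

Whether $k-1$ is full or deficient, $\rho_{k-1}\ge ce_{k-1}\ge ce_k$. Thus $\gamma_k>\delta_k\ge ce_k$, and Lemma 2.1(ii) gives $\tau_k\ge ce_k$. By (2.2), $c\tau_k\le e_k-e_{k+1}\le e_k$. Both remaining claims follow.

(iv) For small $\theta$, part (i) gives $\bar s_k\ge ce_k$, and then $(d^{k0})^TH_kd^{k0}\le CR_k^2\le\bar s_k/2$. By (4.4),

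$$\rho_k\le\frac{\frac12+\sum_i\lambda_i^k}{1+\sum_i\lambda_i^k}\,\bar s_k\le(1-c)\bar s_k .$$

By (4.2), $\bar s_{k+1}\ge(1-o(1))\bar s_k>\rho_k\ge\delta_{k+1}$. So $k+1$ is deficient. □

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold.*

(i) *If $|W_*|\ge2$, then $W_k\ne W_*$ for infinitely many $k$.*

(ii) *If (4.1) holds, exactly one of the following cases occurs.*

*Case A. Full and deficient iterations eventually alternate, $R_k=O(e_k)$, and $e_{k+2}\le(1-c)e_k$ for large $k$.*

*Case B. $e_k\asymp k^{-1/\xi}$, $R_k\asymp k^{-1/(2\xi)}$, and only $O(\log k)$ of the first $k$ iterations are deficient.*

(iii) *If $x^*$ is a vertex, Case A occurs.*

*Proof.* (i) Suppose that all late iterations are full. Then (4.1) holds. By (4.2), $s_i^{k+1}>0$ for $i\in L_k$, so $l_k$ and $L_k$ are eventually constant. Fix $i\in L_k$.

Since $i\in W_{k+1}$, we have $s_i^{k+1}\le\rho_k$. With (4.2), this gives $\rho_k-s_i^k\ge-C\rho_k^{1+2\xi}$, and then $s_i^{k+1}\ge s_i^k-C\rho_k^{1+2\xi}$. Since $s_i^k\to0$,

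$$s_i^k\le C\sum_{j\ge k}\rho_j^{1+2\xi}\le Ce_k^\xi\sum_{j\ge k}(e_j-e_{j+1})=Ce_k^{1+\xi}.$$

Thus $s_i^k\le\rho_k/2$ for large $k$, and (4.2) yields $s_i^{k+1}>s_i^k$. A nonnegative, strictly increasing sequence cannot tend to zero. This is a contradiction.

(ii) By Lemma 4.1(ii), a full step changes $e_k$ and $R_k$ by factors $1+o(1)$.

Let $Z$ be a large constant, and let $k$ be a late full index with $R_k\ge Ze_k$. Let $k'\in\{k+1,k+2\}$ be the next full index.

- If $k'=k+1$, then $R_k^2>\theta e_k$ by Lemma 4.1(iv). Hence $R_{k'}^2\ge\theta e_{k'}/2$. This implies $R_{k'}\ge Ze_{k'}$, because $e_{k'}$ is small.
- If $k'=k+2$, then $e_{k'}\le(1-c)e_k$ and $R_{k'}\ge(1-o(1)-C/Z)R_k$. For large $Z$, neither $R/e$ nor $R^2/e$ decreases from $k$ to $k'$.

So if $R_k\ge Ze_k$ at one sufficiently late full index, the same holds at all later full indices, and $\liminf R_k^2/e_k>0$.

Suppose first that no late full index has this property. Then $R_k=O(e_k)$ and $R_k^2/e_k\to0$. Lemma 4.1(iii) and (iv) give Case A.

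Otherwise $e_k\asymp R_k^2$. Every late step satisfies $e_{k+1}\le e_k-ce_k^{1+\xi}$, so $e_k=O(k^{-1/\xi})$.

For the opposite bound, a full step has $R_{k+1}\ge R_k(1-CR_k^{2\xi})$, so it adds at most a constant to $R_k^{-2\xi}$. A deficient step multiplies $R_k^{-2\xi}$ by at most $1+C\sqrt{e_k}$. The product of these factors is finite, because $e_k$ decreases geometrically along the deficient steps. Hence $R_k^{-2\xi}=O(k)$, which gives both rates in Case B.

Each deficient step reduces $e_k$ by a fixed factor, so at most $O(\log k)$ of the first $k$ steps are deficient. The two cases are clearly exclusive.

(iii) At a vertex, (4.1) holds and $\mathcal T=\{0\}$. By (4.3), $R_k=O(\bar s_k)=O(e_k)$, which excludes Case B. □

**Remark 4.1.** If the correct set $W_*$ were imposed at all late iterations of a sequence converging to $x^*$, Lemma 4.1(ii) would apply at every such step. It would give $e_k\asymp k^{-1/\xi}$ even at a vertex. The linear rate in Theorem 4.1(iii) is thus due to the iterations with the wrong working set.

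**Remark 4.2.** The algorithm also makes sense for $\xi=0$, a value excluded in [1]. The estimates $\rho_k\asymp e_k$ and $\bar\tau_k\ge c$ at full iterations do not use $\xi>0$, and neither does Lemma 4.1(iii). Under the hypotheses of Lemma 4.1, the choice $\xi=0$ therefore gives $e_{k+1}\le(1-c)e_k$ for all large $k$.

## 5. Conclusion

Both terms of the threshold (1.2) have a quantifiable effect on the algorithm of [1]. The determinant test can make the iteration count exponential in the number of copies of a fixed, well-conditioned problem. On that family, an eigenvalue test restores a polynomial bound. The lagged optimality measure prevents identification of the active set at nondegenerate solutions with an active constraint or a tie, and at vertices this produces linear convergence.

The lower bound is a worst-case statement. It uses the same initial point in every block and a large constant $M$, which we have not optimized. We report no numerical experiments. Whether exponential behavior occurs from typical initial points, and how long the infeasible phase can last, are left open.
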